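# Nonparametric Regression below a Detection Limit: Identification and Minimax Rates with Binary and Weak Surrogates

Claude

*Autonomous unpublished manuscript*

## Summary

When an exposure is left-censored at a detection limit (DL), its effect at low doses is usually obtained by extending a parametric regression into a range where the exposure is never measured. We show that the shape of this extension need not be assumed. If the exposure follows a linear model in surrogate variables, with an unspecified error distribution, the exposure–response curve is nonparametrically identified at every depth below the DL. This holds in models for continuous, binary and count responses. One binary surrogate suffices for a strictly monotone curve. Under a nondegeneracy condition, a surrogate that varies over an arbitrarily short interval suffices for U-shaped, threshold and other curves.

For monotone curves with additive ordinary smooth errors, we determine the minimax rate jointly in the sample size $n$, the strength $a$ of the surrogate and its number of levels. An explicit ladder estimator attains this rate. Uniformly consistent estimation is possible if and only if $na^2\to\infty$. For a binary surrogate the rate is not monotone in $a$, so a weaker surrogate can be strictly more informative. Under normal errors, the minimax rate for a curve with $r$ derivatives is $(\log n)^{-3r/4}$.

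## 1. Introduction

Assays for pesticides, metabolites and proteins report a concentration $x$ only when it exceeds a detection limit (DL) $\delta$. A third or more of a sample may fall below it. Whether such low exposures are harmless, harmful in proportion to the dose, or act in the opposite direction is a question about the regression function on a range where no value of $x$ is ever recorded.

Existing methods specify the form of this function. Without restrictions on the distribution of $x$, censored subjects carry no semiparametric information about its coefficients [11]. Kong and Nan [9] and Chen et al. [1] therefore added a linear model for $x$ with an unspecified error distribution. Zhang et al. [16] brought in surrogate variables and reduced the primary component to a model for the mean. They paired it with a parametric ("semi-para") or semiparametric ("semi-semi") auxiliary component, found that the benefit depends on how well the surrogates predict $x$, and left goodness of fit open. Recent work treats causal estimands with a censored mediator or treatment [8, 15].

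In [1, 9, 16], the linear predictor that holds above $\delta$ is assumed to continue below it. The distribution of $x$ is estimated from censored residuals, which reach below $\delta$ only as far as the surrogates can shift $x$. Assumptions about the remaining tail are commonly regarded as untestable [9].

In this paper, we keep the two-component structure of [16] and leave both the curve and the auxiliary error distribution unspecified. Detected subjects reveal how the response depends on the value of the curve. The responses of the censored subjects then reveal the distribution of that value at each level of the surrogate. Matching quantiles across two levels moves a known point on the curve one step down, and the step can be repeated indefinitely. A different argument handles curves that are not monotone. We then find how accurately the curve can be estimated, including when the surrogate is coarse or nearly irrelevant.

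Several ingredients come from other settings. The auxiliary component has the form of a Berkson error model, for which nonparametric methods use a known error distribution [4] or a second outcome together with one-to-one regression functions [12]. Once the response error is removed, a monotone curve gives a transformation model [2, 7]. Iterated quantile matching was used for discrete instruments in [5, 13], with the regressor observed. The elimination step for non-monotone curves is Abel's method, as used in web geometry [10]. Our estimator builds on deconvolution of distribution functions [3, 6]. To our knowledge, identification below a DL and the rates in Theorems 3 and 4 are new.

Section 2 gives the model and the results. Section 3 illustrates the conditions and the rates, and Section 4 discusses limitations. Proofs are in the Web Appendices.

## 2. A Nonparametric Two-Component Approach

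### 2.1 Model Setup

Let $y_i$ be a response, $x_i$ an exposure (typically a log concentration), $\mathbf u_i$ a vector of other explanatory variables and $\mathbf z_i$ a vector of surrogates. The last two may overlap. We set $\delta=0$ and observe independent copies of $\{y_i,\max(x_i,0),\mathbf u_i,\mathbf z_i\}$. The auxiliary component is

$$x_i=s_i+\epsilon_i,\qquad s_i=\boldsymbol\gamma^\top\mathbf z_i,\qquad 1\le i\le n,$$

where $\epsilon_i$ is independent of $(\mathbf u_i,\mathbf z_i)$ and has an unknown distribution function $F$. We write $\mathcal S$ for the support of $s_i$.

The primary component involves an unknown continuous curve $m$ and takes one of three forms.

- **(P1)** $y_i=m(x_i)+\boldsymbol\beta^\top\mathbf u_i+\eta_i$. The error $\eta_i$ has mean zero, is independent of $(\epsilon_i,\mathbf u_i,\mathbf z_i)$, and has an unknown characteristic function $\varphi$.
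- **(P2)** $E(y_i\mid x_i,\mathbf u_i,\mathbf z_i)=\Lambda\{m(x_i)+\boldsymbol\beta^\top\mathbf u_i\}$, where $\Lambda$ is the logistic or standard normal distribution function. Only the mean is specified.
- **(P3)** Given $(x_i,\mathbf u_i,\mathbf z_i)$, $y_i$ is Poisson with mean $\exp\{m(x_i)+\boldsymbol\beta^\top\mathbf u_i\}$.

A linear $m$ gives a primary model of the kind studied in [16]. We assume the following about the true parameter.

*Condition 1.* $F$ is continuous and strictly increasing on $\mathbb R$, $\boldsymbol\gamma\ne\mathbf0$, and neither $\mathbf u_i$ nor $\mathbf z_i$ is confined to an affine hyperplane.

*Condition 2.* Under (P1), $\varphi$ is nonzero on a dense set. Under (P2), the conditional distribution of $\boldsymbol\beta^\top\mathbf u_i$ given $s_i$ almost surely has no atoms.

Under (P1) and (P3), $\mathbf u_i$ may be absent.

### 2.2 Identification

A second parameter value, marked by tildes, is *equivalent* to the true one if it has the same form of primary component and gives the same distribution of the observed data. Its curve $\tilde m$ is continuous, and $\tilde F$ is arbitrary. Let $G_s$ be the distribution function of $m(s+\epsilon_i)$.

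**Lemma 1.** *Under Conditions 1 and 2, every equivalent parameter has $\tilde{\boldsymbol\beta}=\boldsymbol\beta$, $\tilde{\boldsymbol\gamma}=\boldsymbol\gamma$ and $\tilde m=m$ on $[0,\infty)$. Moreover, for every $s\in\mathcal S$, $\tilde F=F$ on $[-s,\infty)$ and $\tilde G_s=G_s$.*

If $m$ is strictly increasing, then $G_s\{m(x)\}=F(x-s)$. Two surrogate levels $s$ and $s+d$ therefore give the *ladder equation*

$$G_s\{m(x-d)\}=G_{s+d}\{m(x)\}.\tag{1}$$

By itself, (1) determines the exposure scale only up to a periodic distortion. The detected range supplies the initial condition that removes this ambiguity.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold and $m$ is strictly monotone. Then every equivalent parameter with strictly monotone $\tilde m$ has $\tilde m=m$ and $\tilde F=F$ on all of $\mathbb R$.*

In particular, the data determine whether a parametric auxiliary model is correct in its censored tail. Linear extrapolation has a simple observable characterization.

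**Corollary 1.** *Assume (P1) and the conditions of Theorem 1, and let $m(x)=b_0+b_1x$ for $x\ge0$. This formula holds for all $x$ if and only if $y_i-\boldsymbol\beta^\top\mathbf u_i-b_1s_i$ is independent of $\mathbf z_i$.*

Without monotonicity, several unobserved exposures contribute to the same value of the curve, and quantile matching fails. Let $\mathcal M$ be the class of continuous curves for which there is a threshold $\tau\in[-\infty,0]$ such that:

1. $m$ is constant on $(-\infty,\tau]$;
2. on $(\tau,0)$, apart from finitely many points, $m$ is infinitely differentiable and $m'\ne0$;
3. no piece repeats exactly: there are no $b\ne0$ and open interval $U$, with $U$ and $U+b$ in $(\tau,0)$, such that $m(\cdot+b)=m$ on $U$.

The class contains all polynomials, threshold curves such as $(x-\tau)_+$, and all U-shaped or inverted U-shaped curves satisfying item 2. By an *exponential polynomial* we mean a solution, possibly zero, of a nontrivial homogeneous linear differential equation with constant coefficients.

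**Theorem 2.** *Suppose that Conditions 1 and 2 hold, $m\in\mathcal M$, and $\mathcal S$ contains a bounded interval $I=(s_0,s_1)$. Suppose also that $F$ has a density $f$ satisfying*

**(N)** *neither $f$ nor any difference $f-f(\cdot-b)$, $b\ne0$, agrees almost everywhere with an exponential polynomial on an open interval.*

*Then every equivalent parameter with $\tilde m\in\mathcal M$ has $\tilde m=m$ on $\mathbb R$ and $\tilde F=F$ on $(\tau-s_1,\infty)$.*

Condition (N) holds for every real analytic density, including the normal, logistic and Student densities. It is required only of the true $F$. The competing $\tilde F$ is unrestricted, so the conclusion is not a consequence of analytic continuation.

### 2.3 Inference

We study estimation of $m(x_0)$ at a fixed $x_0<0$, under (P1) without $\mathbf u_i$. The surrogate $z_i$ is uniform on $\{0,1/J,\ldots,1\}$, and $a\le\gamma\le2a$. Both the strength $a\in(0,1/2]$ and the integer $J\ge1$ may depend arbitrarily on $n$. The case $J=1$ is a binary surrogate. Adjacent levels shift the exposure by $d=\gamma/J$.

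Fix an integer $r\ge3$ and constants $\kappa>3/2$ and $L\ge1$.

*Condition 3.* $|m(0)|\le L$, $m'\ge1/L$, and $|m^{(j)}|\le L$ for $1\le j\le r$.

*Condition 4.* $F$ has a density with $|f^{(j)}|\le L$ for $0\le j\le r-1$, $\int(f'')^2\le L$, $E\epsilon_i^2\le L$, and $f\ge1/L$ on $[x_0-2,3]$.

*Condition 5.* $E\eta_i^2\le L$ and $|\varphi(\omega)|\ge L^{-1}(1+|\omega|)^{-\kappa}$.

Condition 5 includes centered chi-square errors with $2\kappa$ degrees of freedom. All of $m$, $F$, $\gamma$ and $\varphi$ are unknown.

For $-1\le j\le J$, put $\pi_j=6(j+1)(J-j)/\{J(J+1)(J+2)\}$. These numbers sum to one, and $\pi_{-1}=\pi_J=0$. For $b=0,1$, define

$$w_b(j/J)=(J+1)\pi_{j-b},\qquad H_b(v)=E[w_b(z_i)1\{m(x_i)\le v\}].$$

With $T=m^{-1}$ and $\bar F=\sum_j\pi_jF(\cdot-jd)$, we have $H_b=\bar F(T-bd)$. Hence $H_0\{m(x-d)\}=H_1\{m(x)\}$, as in (1).

Let $\chi$ be a smooth even function, supported in $[-1,1]$ and equal to one near zero, and let $h$ be a bandwidth. Split the sample into three parts of nearly equal size, and write $\mathbb P_l$ for the average over part $l$. The *ladder estimator* is computed as follows.

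1. Divide $[1,3]$ into $\lceil n^{1/(2r+2)}\rceil$ equal cells. On part 1, fit a polynomial of degree $r-1$ in each cell by least squares, and call the result $\check m$. Let $\hat d$ be the smallest $t\ge0$ with $\mathbb P_1\{w_1(z)(x-t)_+-w_0(z)x_+\}\le0$.
2. On part 2, let $\hat\varphi$ be the empirical characteristic function of the residuals $y_i-\check m(x_i)$ with $x_i\in[1,3]$.
3. On part 3, set $\hat H_b(v)=\mathbb P_3\{w_b(z)\Xi(y-v)\}$, where
$$\Xi(t)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\left\{\frac{e^{\mathrm i\omega t}}{\hat\varphi(\omega)}\right\}\frac{\chi(h\omega)}{\omega}\,d\omega.$$
4. Put $N=\lceil(1-x_0)/\hat d\rceil$ and $\hat v_0=\check m(x_0+N\hat d)$. For $k=1,\ldots,N$, let $\hat v_k$ be the largest $v\le\hat v_{k-1}$ solving $\hat H_0(v)=\hat H_1(\hat v_{k-1})$.

The estimate is $\hat m(x_0)=\hat v_N$, or zero if any step is undefined. Write $q=2r+2\kappa$ and

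$$h_n=\max\Big[\,n^{-1/(q-1)},\ \ (na^2)^{-1/(q-3)},\ \ \min\big\{2La/J,\ (naJ)^{-1/(q-1)}\big\}\Big].\tag{2}$$

**Theorem 3.** *Let $\Theta_n$ be the set of parameters satisfying Conditions 3–5 and $a\le\gamma\le2a$.*

*(i) If $na^2\to\infty$, the ladder estimator with $h=h_n$ satisfies $\hat m(x_0)-m(x_0)=O_p(h_n^r)$, uniformly over $\Theta_n$.*

*(ii) If $L$ exceeds a constant depending on $(x_0,r,\kappa)$, there is $c>0$ such that, for all large $n$ and every estimator $\bar m$,*

$$\sup_{\Theta_n}P\{|\bar m-m(x_0)|\ge c\min(1,h_n^r)\}\ge1/4.$$

*For such $L$, uniformly consistent estimation is therefore possible if and only if $na^2\to\infty$.*

The first term in (2) gives the familiar rate for quantile deconvolution [3]. Its lower bound holds even when $F$ is normal and $F$, $\gamma$ and $\varphi$ are all known. The second term is the cost of a weak surrogate. The third is the cost of a coarse one: oscillations of the curve with period $d$ can be nearly offset by changes in $F$.

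Normal errors do not satisfy Condition 5. For them, we use the fact that the observable event $x_i\le4$ confines $m(x_i)$ to the half-line $(-\infty,B]$, where $B=5L$. Let $\hat\sigma^2$ be the mean square of the residuals in step 2. With $\zeta$ standard normal, define

$$C_\omega(y;\sigma)=E_\zeta\cos\big(\omega\sqrt{B-y-\mathrm i\sigma\zeta}\big),$$

and replace step 3 by

$$\hat H_b(v)=\mathbb P_3\left[w_b(z)1(x\le4)\left\{1-\frac1\pi\int_{\mathbb R}\chi(h\omega)\frac{\sin(\omega\sqrt{B-v})}{\omega}C_\omega(y;\hat\sigma)\,d\omega\right\}\right].\tag{3}$$

**Theorem 4.** *Fix $a$ and $J$, and replace Condition 5 by $\eta_i\sim N(0,\sigma^2)$ with unknown $\sigma^2\le L$. For $h=C_1(\log n)^{-3/4}$ with $C_1$ large enough, the ladder estimator based on (3) has error $O_p\{(\log n)^{-3r/4}\}$, uniformly over the model. For large $L$, this rate is minimax in the sense of Theorem 3(ii), even if $F$, $\gamma$ and $\sigma$ are known.*

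This is faster than the rate $(\log n)^{-r/2}$ for normal deconvolution of an $r$-smooth distribution function on the whole line [6].

## 3. Examples

### 3.1 Role of the Identification Conditions

*No surrogate.* Let $\boldsymbol\gamma=\mathbf0$, and let $\psi$ be an increasing homeomorphism of $\mathbb R$ that is the identity on $[0,\infty)$. Then $(m\circ\psi,F\circ\psi)$ is equivalent to $(m,F)$.

*Exponential tail.* Let $f(t)=e^{-|t|}/2$ and $\mathcal S=[0,1]$. Given $x\le0$, the variable $e^x$ is uniform on $(0,1)$ for every $s$. The increasing curve $e^x$ is therefore equivalent to the curve obtained by replacing it with $|2e^x-1|$ on $x\le0$. Both belong to $\mathcal M$, so (N) cannot be dropped. For a binary response without $\mathbf u_i$, the censored subjects reveal only $\int_{-\infty}^0\Lambda\{m(x)\}e^x\,dx$. Thus Condition 2 cannot be dropped under (P2).

*Binary surrogate without monotonicity.* Let $\mathcal S=\{0,d\}$ and let $F$ be normal. Take an interval $U\subset(-\infty,-d)$ of length less than $d$. Let $m\in\mathcal M$ be non-monotone, map $U$ into itself, and be strictly increasing off $U$, fixing the endpoints of $U$ and having range $\mathbb R$. Then $m(x+d)>m(x)$, so $G_d<G_0$ everywhere. Iterating (1) from the detected range produces a strictly increasing $\tilde m$ with range $\mathbb R$. With $\tilde F=G_0\circ\tilde m$, it gives an equivalent parameter. A binary surrogate therefore cannot verify monotonicity.

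### 3.2 Strength and Number of Levels

For a binary surrogate, Theorem 3 gives three regimes.

| Strength | Minimax rate |
|---|---|
| $n^{-1/2}\ll a\le n^{-1/(q-1)}$ | $(na^2)^{-r/(q-3)}$ |
| $n^{-1/(q-1)}\le a\le n^{-1/q}$ | $a^r$ |
| $n^{-1/q}\le a\le1/2$ | $(na)^{-r/(q-1)}$ |

In the middle regime the error increases with the strength. A surrogate with $a=n^{-1/(q-1)}$ attains the best possible rate, $n^{-r/(q-1)}$. The stronger surrogate with $a=n^{-1/q}$ attains only $n^{-r/q}$. Longer steps can conceal larger oscillations between them.

The effect disappears once $J\ge1/a$, since the first term of (2) then dominates the third. If also $a\ge n^{-1/(q-1)}$, or if $a$ is fixed and $J$ is arbitrary, the rate is $n^{-r/(q-1)}$. In these cases a normal auxiliary model offers no gain in rate over an unspecified one.

## 4. Discussion

The two-component model was introduced to improve the precision of a regression coefficient. Our results show that it can also determine the regression curve and the exposure distribution below the DL. For monotone curves with ordinary smooth errors, the surrogate need only be strong enough for its effect on the exposure to be statistically detectable.

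Some assumptions still extend below the DL: the surrogates shift the exposure additively, and the primary component keeps its form. Under (P1), this includes a common error distribution. What is no longer assumed is a parametric form for the curve or for the exposure distribution.

The rates are proved for monotone curves, additive errors and one equally spaced surrogate. The bandwidth depends on the constants of the model, and we have not studied finite-sample performance. Adaptive inference, and rates for non-monotone curves or under (P2) and (P3), remain open. Theorem 4 also sets a practical limit: with normal errors, no method can recover the curve uniformly at a polynomial rate.

## Web Appendix A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** For almost every $\mathbf z$ and all $t\ge0$, equivalence gives $F(t-\boldsymbol\gamma^\top\mathbf z)=\tilde F(t-\tilde{\boldsymbol\gamma}^\top\mathbf z)$. Thus $\tilde F(t)=F\{t-(\boldsymbol\gamma-\tilde{\boldsymbol\gamma})^\top\mathbf z\}$ for all large $t$. Since $F$ is strictly increasing, $(\boldsymbol\gamma-\tilde{\boldsymbol\gamma})^\top\mathbf z$ is almost surely constant. Hence $\tilde{\boldsymbol\gamma}=\boldsymbol\gamma$. The distributions of $\max(s+\epsilon,0)$ and $\max(s+\tilde\epsilon,0)$ agree for almost every $s$, and by weak continuity for all $s\in\mathcal S$. This is the assertion about $\tilde F$.

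Given $(\mathbf u,\mathbf z)$, the exposure has full support. Comparing conditional means among detected subjects, and using continuity, gives
$$m(x)+\boldsymbol\beta^\top\mathbf u=\tilde m(x)+\tilde{\boldsymbol\beta}^\top\mathbf u$$
for almost every $\mathbf u$ and all $x\ge0$. Hence $\tilde{\boldsymbol\beta}=\boldsymbol\beta$ and $\tilde m=m$ on $[0,\infty)$.

Under (P1), the residuals of detected subjects determine $\varphi$. The characteristic function of $y-\boldsymbol\beta^\top\mathbf u$ given $s$ is $\varphi$ times that of $G_s$. By Condition 2, this determines $G_s$.

Under (P2), $E(y\mid s,\boldsymbol\beta^\top\mathbf u=t)=\int\Lambda(v+t)\,dG_s(v)$. This is real analytic in $t$, because $\Lambda$ is bounded and analytic in a strip around the real axis. By Condition 2 it is known on an uncountable set, and hence for all $t$. It is the distribution function of $W-V$, for independent $W\sim\Lambda$ and $V\sim G_s$. The characteristic function of $W$ has no zeros, so $G_s$ is determined.

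Under (P3), for $0\le t\le1$,
$$E\{(1-t)^y\mid\mathbf u,\mathbf z\}=\int\exp(-te^{\boldsymbol\beta^\top\mathbf u}e^v)\,dG_s(v),$$
and uniqueness of Laplace transforms applies.

In each case $\tilde G_s=G_s$ for almost every $s$. Weak continuity extends this to $\mathcal S$. ∎

**Proof of Theorem 1.** The two curves agree on $[0,\infty)$, so they have the same direction. After a reflection, suppose that both increase. Choose $s,s+d\in\mathcal S$ with $d>0$. By Lemma 1, both curves satisfy (1) with the same $G_s$ and $G_{s+d}$. The function $G_s$ is strictly increasing on the open interval $m(\mathbb R)$. Therefore $m(x)=\tilde m(x)$ implies $m(x-d)=\tilde m(x-d)$. Induction gives $\tilde m=m$, and $F(x-s)=G_s\{m(x)\}$ gives $\tilde F=F$. ∎

**Proof of Corollary 1.** If $m$ is linear, the variable in question equals $b_0+b_1\epsilon_i+\eta_i$. Conversely, independence and cancellation of $\varphi$ give $G_{s+d}(v)=G_s(v-b_1d)$. For increasing $m$, (1) becomes $m(x-d)=m(x)-b_1d$, which propagates the formula to all $x$. The decreasing case follows by reflection. ∎

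## Web Appendix B. Proof of Theorem 2

Write $\tilde f$ for the measure $d\tilde F$, regarded as a distribution. By Lemma 1, $\tilde f=f$ on $(-s_1,\infty)$, and the contributions of detected exposures to $G_s$ and $\tilde G_s$ agree. The contributions of exposures in $(-\infty,0]$ therefore also agree, for every $s\in I$.

*Step 1: inverse branches.* Each curve has finitely many monotone or constant pieces on $(-\infty,0]$. Remove from $\mathbb R$ the values and limits of the two curves at the endpoints of these pieces. On each remaining interval, the negative solutions of $m(x)=v$ and $\tilde m(x)=v$ form finitely many smooth branches with nonzero derivatives.

Call an open subinterval *good* if, for any two branches, their derivatives agree everywhere or nowhere on it. Good intervals cover a dense open set, because the boundary of the closed set where two derivatives agree is nowhere dense.

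On a good interval, group the branches into classes with equal derivatives, and choose representatives $p_1,\ldots,p_k$. Branches in a class differ by constants. Since neither curve repeats, each class contains at most one branch of $m$, say $p_l+b_l$, and at most one of $\tilde m$, say $p_l+\tilde b_l$. Set
$$Q_l=f(\cdot+b_l)-\tilde f(\cdot+\tilde b_l),$$
omitting a term when its branch is absent.

Average the equality of the censored contributions over $s$ against a smooth mollifier $\psi$ supported in $(-\varepsilon,\varepsilon)$. The change of variables formula gives

$$\sum_{l=1}^k|p_l'(v)|\,(Q_l*\psi)\{p_l(v)-s\}=0\tag{B.1}$$

for all $v$ in the good interval and all $s\in(s_0+\varepsilon,s_1-\varepsilon)$.

*Step 2: elimination.* Differentiate (B.1) $j$ times in $v$, for $j=0,\ldots,k-1$, and then fix $v$. With $g_l(s)=(Q_l*\psi)\{p_l(v)-s\}$, this gives
$$\sum_lA_{jl}(-\partial_s)g_l=0,\qquad 0\le j<k.$$
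Here $A_{jl}(\lambda)$ is a polynomial of degree $j$ with leading coefficient $|p_l'(v)|\,p_l'(v)^j$. It depends on neither $s$ nor $\psi$.

The coefficient of $\lambda^{k(k-1)/2}$ in $\det A(\lambda)$ is a nonzero multiple of the Vandermonde determinant of the distinct numbers $p_l'(v)$. So $\det A$ is a nonzero polynomial. Applying the adjugate matrix yields $(\det A)(-\partial_s)g_l=0$ for each $l$. Letting $\varepsilon\to0$, the same equation holds without $\psi$, in the sense of distributions. Hence $Q_l$ is an exponential polynomial on $p_l(v)-I$.

*Step 3: matching.* By (N), no class consists only of a branch of $m$. Let $\tilde\tau$ be the threshold of $\tilde m$. Let $\mathcal A$ be the set of $\tilde x\in(\tilde\tau,0)$ for which $\tilde m(\tilde x)$ lies in a good interval. It is dense in $(\tilde\tau,0)$. For each $\tilde x\in\mathcal A$, one of the following holds.

- The point is unmatched, and $\tilde f$ is an exponential polynomial on $\tilde x-I$.
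- It is matched with $x=\tilde x-b\in(\tau,0)$, where $m(x)=\tilde m(\tilde x)$, and $\tilde f-f(\cdot-b)$ is an exponential polynomial on $\tilde x-I$.

Suppose that $\tilde f=f$ on some open subinterval of $\tilde x-I$. Then (N) excludes the first case and forces $b=0$ in the second. The exponential polynomial vanishes on that subinterval, so $\tilde f=f$ on all of $\tilde x-I$.

*Step 4: continuation from the DL.* Let $t_*\le-s_1$ be the infimum of those $t$ for which $\tilde f=f$ on $(t,\infty)$. If $t_*>\tilde\tau-s_1$, there is $\tilde x\in\mathcal A$ with $t_*\in\tilde x-I$. Step 3 then extends the equality past $t_*$, a contradiction. Thus $\tilde f=f$ on $(\tilde\tau-s_1,\infty)$.

By Step 3, every point of $\mathcal A$ is now matched with itself. Hence $\tau\le\tilde\tau$ and, by continuity, $m=\tilde m$ on $(\tilde\tau,0)$. Conversely, a dense set of points of $(\tau,0)$ is matched with points of $\mathcal A$, and so belongs to $\mathcal A$. Therefore $\tau=\tilde\tau$. The constant pieces agree by continuity. ∎

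Finally, we verify (N) for a real analytic density. If $f$ or $f-f(\cdot-b)$ is an exponential polynomial on an interval, it is one on $\mathbb R$. An integrable exponential polynomial is zero, as the Fourier transform of its differential equation shows. But a density is neither zero nor periodic.

## Web Appendix C. Proof of Theorem 3(i)

Constants $c,C$ and all stochastic orders are uniform in $a$, $J$ and the parameter. Put $h=h_n\to0$ and $\nu=n^{-1/2}h^{1/2-\kappa}$. By (2),

$$\nu\le h^r,\qquad \frac1{a\sqrt n}\le\frac{\nu h}a\le h^r,\qquad \frac{\nu^2d}{a^2}\le2h^{2r}\ \text{ if }h<Ld.\tag{C.1}$$

Define
$$D=(H_0-H_1)/d,\quad \hat D=(\hat H_0-\hat H_1)/d,\quad R=\hat H_0-H_0,\quad S=\hat D-D.$$
With $\bar f=\bar F'$, we have $H_0'=\bar f(T)T'$ and $D=\int_0^1\bar f(T-ud)\,du$. Both functions have bounded derivatives through order $r-1$ and bounded norm in the Sobolev space $H^2(\mathbb R)$. Both are at least $c$ on $\mathcal V=[m(x_0-1),m(3)]$. We write $\|\cdot\|$ for the supremum norm on $\mathcal V$. The weights satisfy $0\le w_b\le C$ and $|w_0-w_1|\le6/J$.

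### C.1. Preliminary Estimators

Let $M$ be the number of cells. The density of $x$ is bounded above and below on $[1,3]$. By Chebyshev's inequality and a union bound, all the rescaled cell Gram matrices have eigenvalues in $[c,C]$ with probability $1-O(M^2/n)$. The bias in each cell is then $O(M^{-r})$. The squared supremum of the stochastic error in each cell has conditional mean $O(M/n)$. Summing over cells gives

$$\rho:=\sup_{[1,3]}|\check m-m|=O_p(M^{-r}+Mn^{-1/2})=O_p(n^{-r/(2r+2)})=O_p(h^r).$$

The estimating function for $\hat d$ has mean zero at $t=d$, where its summands are bounded by $C(1+|x_i|)/J$. With probability tending to one, its slope is at most $-c$ on $[0,2]$. Hence $\hat d/d-1=O_p\{1/(a\sqrt n)\}$.

Define the true rungs $v_k=m\{x_0+(N-k)d\}$, so that $v_N=m(x_0)$. They depend on the data only through part 1. With probability tending to one, $Nd\le C$ and all rungs lie in $[m(x_0),m(5/2)]$. Also,
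$$|\hat v_0-v_0|\le\rho+LN|\hat d-d|=O_p(h^r).$$

### C.2. Stability of the Ladder

Put
$$B_k=|\hat v_0-v_0|+|R(v_0)-R(v_k)|+\Big|d\sum_{j<k}S(v_j)\Big|.$$

**Lemma 2.** *If $\|R'\|+\|S\|+\|S'\|=o_p(1)$, then with probability tending to one the ladder is well defined and*
$$|\hat v_N-v_N|\le C\Big(B_N+d\sum_{k<N}B_k\Big).$$

**Proof.** With probability tending to one, $c\le\hat H_0'\le C$, $\hat D>0$ and $|\hat D'|\le C$ on $\mathcal V$. Moreover, $\max_kB_k=o_p(1)$. Suppose that $\hat v_0,\ldots,\hat v_{k-1}\in\mathcal V$. Summing the estimated and true ladder equations gives

$$\begin{aligned}\hat H_1(\hat v_{k-1})-\hat H_0(v_k)={}&\hat H_0(\hat v_0)-\hat H_0(v_0)+R(v_0)-R(v_k)\\&-d\sum_{j<k}S(v_j)-d\sum_{j<k}\{\hat D(\hat v_j)-\hat D(v_j)\}.\end{aligned}$$

If the right side is small, the equation for $\hat v_k$ has a unique root in $\mathcal V$. This root lies below $\hat v_{k-1}$, since $\hat D>0$, so it is $\hat v_k$. It satisfies
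$$|\hat v_k-v_k|\le CB_k+Cd\sum_{j<k}|\hat v_j-v_j|.$$
Since $Nd\le C$, the discrete Gronwall inequality bounds the last right side by $C(B_k+d\sum_{j<k}B_j)$. This is small uniformly in $k$, so the induction continues to $k=N$. ∎

It remains to verify the hypothesis and bound $B_k$. Let $K$ be the inverse Fourier transform of $\chi$, and $K_h=h^{-1}K(\cdot/h)$. The kernel $K$ is an even Schwartz function with integral one and all higher moments zero. If $\hat\varphi$ were equal to $\varphi$, Fourier inversion would give $E\hat H_b=H_b*K_h$. Accordingly, write $R=R_1+R_2+R_3$ and $S=S_1+S_2+S_3$. The three terms are the smoothing bias, the change in conditional mean caused by $\hat\varphi$, and the centered sampling error from part 3.

### C.3. Smoothing Bias

Taylor's theorem gives
$$\|R_1\|\le Ch^r,\qquad \|R_1'\|+\|S_1\|\le Ch^{r-1},\qquad \|S_1'\|\le Ch^{r-2}.$$
We show that summing $S_1$ along the ladder gains a factor $h$. Let $\xi_j=T(v_j)$, so that $\xi_{j+1}=\xi_j-d$, and put $A(t)=d\sum_{j<k}D(v_j+t)$. Then

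$$d\sum_{j<k}S_1(v_j)=\int K(u)\{A(hu)-A(0)\}\,du.\tag{C.2}$$

Let $P_j(t)$ be the Taylor polynomial of degree $r-1$ of $T(v_j+t)-\xi_j$. The function $u\mapsto\bar F(\xi_j+u)-\bar F(\xi_{j+1}+u)$ has Lipschitz constant $Ld$. Up to an error $O(|t|^r)$, therefore, $A(t)$ equals $\sum_{j<k}\{\bar F(\xi_j+P_j)-\bar F(\xi_{j+1}+P_j)\}$. Regrouping, this is

$$\bar F(\xi_0+P_0)-\bar F(\xi_k+P_k)+\sum_{j<k}(P_{j+1}-P_j)\int_0^1\bar f\{\xi_{j+1}+P_j+u(P_{j+1}-P_j)\}\,du.$$

For $|t|\le1$, the first two terms have $r$ bounded derivatives. The polynomial $P_{j+1}-P_j$ has no constant term and has coefficients $O(d)$. Each integral equals a polynomial of degree at most $r-2$, with bounded coefficients, plus $O(|t|^{r-1})$.

Thus $A(t)$ is a polynomial of degree less than $r$, with bounded coefficients, plus $O(|t|^r)$. This also holds for $|t|>1$, because $A$ is bounded. Hence (C.2) is $O(h^r)$, uniformly in $k$.

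### C.4. Unknown Error Distribution

Condition on part 1 and on the exposures in part 2. Let $Z(\omega)$ be $\hat\varphi(\omega)$ minus its conditional mean. Then $|\hat\varphi-\varphi|\le|\varphi||\omega|\rho+|Z|$. With probability tending to one, the conditional second moments of $Z(\omega)$ and $Z'(\omega)$ are at most $C/n$.

Since $Z(0)=0$,
$$\sup_{|\omega|\le1/h}|Z|^2\le2\int_{-1/h}^{1/h}|ZZ'|=O_p\{(nh)^{-1}\}=o_p(h^{2\kappa}).$$
Also $\rho/h=o_p(1)$. We may therefore work on an event, of probability tending to one, on which $|\hat\varphi|\ge|\varphi|/2$ and $|\hat\varphi'|\le C$ for $|\omega|\le1/h$. There,
$$|\varphi/\hat\varphi-1|\le2|\omega|\rho+C(1+|\omega|)^\kappa|Z|.$$

The Fourier transforms of $R_2'$ and $S_2$ are those of $H_0'$ and $D$ multiplied by $\chi(h\omega)(\varphi/\hat\varphi-1)$. The $H^2$ bounds and the Cauchy–Schwarz inequality give

$$\|R_2'\|+\|S_2\|+h\|S_2'\|\le C\rho+C\Big\{\int_{-1/h}^{1/h}|Z|^2(1+|\omega|)^{2\kappa-4}d\omega\Big\}^{1/2}=O_p(h^r+\nu h).$$

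These terms contribute $O_p(h^r)$ to $\max_kB_k$.

### C.5. Sampling Error

Condition on parts 1 and 2. Let $\mu$ be a signed measure on $\mathcal V$ with total variation at most $C$, and let $\hat\mu(\omega)=\int e^{-\mathrm i\omega v}d\mu(v)$. In $\int\Xi^{(l)}(y-v)\,d\mu(v)$, the constant term and the frequencies $\omega\le1$ contribute at most $C(1+|y|)$. For the other frequencies, use Plancherel's theorem and the fact that the density of $y$ is at most $L^2$. For $l=0,1,2$, this gives

$$E\Big(\int R_3^{(l)}d\mu\Big)^2+a^2E\Big(\int S_3^{(l)}d\mu\Big)^2\le\frac Cn\Big\{1+\int_1^{1/h}|\hat\mu(\omega)|^2\omega^{2\kappa+2l-2}\,d\omega\Big\},\tag{C.3}$$

where we used $|w_0-w_1|/d\le6/a$.

Taking point masses and using (C.1),
$$E|R_3^{(l)}(v)|^2\le Ch^{2r-2l},\qquad E|S_3^{(l)}(v)|^2\le Ch^{2r-2-2l}.$$
The inequality $\|g\|^2\le C\int_{\mathcal V}g^2+2\int_{\mathcal V}|gg'|$ then shows that $\|R_3'\|+\|S_3\|+\|S_3'\|=O_p(h^{r-5/2})=o_p(1)$. The hypothesis of Lemma 2 is verified.

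Now take $\mu$ with mass $d$ at each of $v_0,\ldots,v_{k-1}$. There are two cases.

*Case $h\ge Ld$.* For $1\le\omega\le1/h$, put $\theta_j=\omega(v_j-v_{j+1})\in[\omega d/L,1]$ and $c_j=(e^{\mathrm i\theta_j}-1)^{-1}$. Then
$$e^{-\mathrm i\omega v_j}=c_j(e^{-\mathrm i\omega v_{j+1}}-e^{-\mathrm i\omega v_j}).$$
We have $|c_j|\le C/(\omega d)$. Since $|\theta_{j+1}-\theta_j|\le L\omega d^2$, we also have $|c_{j+1}-c_j|\le C/\omega$. Summation by parts, as in the Kusmin–Landau inequality, gives $|\hat\mu(\omega)|\le C/\omega$. By (C.3), $E(\int S_3\,d\mu)^2\le C\nu^2h^2/a^2$.

*Case $h<Ld$.* The rungs are separated by at least $d/L$. Bounding the indicator of $[-1/h,1/h]$ by $e^{1-h^2\omega^2}$ gives
$$\int_1^{1/h}|\hat\mu|^2\le\frac{Cd^2}h\sum_{j,j'}\exp\Big\{-\frac{(v_j-v_{j'})^2}{4h^2}\Big\}\le\frac{Cd}h.$$
By (C.3), $E(\int S_3\,d\mu)^2\le C/(na^2)+C\nu^2d/a^2$.

In both cases the bound is $Ch^{2r}$, by (C.1). Each $B_k$ is therefore bounded by a common $O_p(h^r)$ term plus a term with conditional mean at most $Ch^r$. Lemma 2 and Markov's inequality complete the proof. ∎

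## Web Appendix D. Proof of Theorem 3(ii)

We use the two-point bound [14, Chapter 2]. If two distributions of the sample are within total variation distance $1/2$, then under one of them any estimator errs by at least half the difference between the targets, with probability at least $1/4$. The hypothesis holds when $n$ times the chi-square divergence for one observation is a sufficiently small constant.

Take $\gamma=a$. Let $\eta+\kappa$ have the gamma density $g_\kappa(t)\propto t^{\kappa-1}e^{-t}1(t>0)$, so that $|\varphi(\omega)|=(1+\omega^2)^{-\kappa/2}$. Write $\Phi$ for the standard normal distribution function.

### D.1. Three Pairs of Models

Let $p=\lceil\kappa\rceil$. Define the Prouhet–Thue–Morse signs $t_j\in\{-1,1\}$ by $\sum_{j<2^p}t_jX^j=\prod_{l<p}(1-X^{2^l})$. Writing a $p$-fold difference as an integral gives, for smooth $W$,

$$\Big|\sum_jt_jW(o+jh)\Big|\le Ch^{p-1}\int_o^{o+(2^p-1)h}|W^{(p)}|.\tag{D.1}$$

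Let $\psi$ be smooth, supported in $(-1/8,1/8)$, with $\psi(0)=1$. For a set of origins $o$ with amplitudes $\alpha_o\in[0,1]$, define

$$T_\pm(v)=v+c_0h^r\sum_o\alpha_o\sum_{j:\,t_j=\pm1}\psi\Big(\frac{v-o}h-j\Big),\qquad m_\pm=T_\pm^{-1}.$$

Put $h_*=\min(1,2^{-p-1}|x_0|)$. We use three constructions.

- **(I)** There is one origin $x_0$, with amplitude one, $h\le h_*$ and $F_\pm=\Phi$.
- **(II)** There is one origin $x_0$, with amplitude one, $8a\le h\le h_*$ and $F_\pm=\Phi\circ m_\pm$.
- **(III)** The origins are $x_0+d\mathbb Z$, with $\alpha_o=(1-4|o-x_0|/|x_0|)_+$. Here $a\le|x_0|/8$, $h\le2^{-p}d$ and $F_\pm=\Phi\circ m_\pm$.

The bumps have disjoint supports. For small $c_0$ we have $1/2\le T_\pm'\le2$, and Conditions 3–5 hold when $L$ is large. Since $t_0=1$,
$$|m_+(x_0)-m_-(x_0)|\ge c_0h^r/2.$$
In each construction $m_\pm$ is the identity on $[0,\infty)$ and $F_\pm=\Phi$ on $[-a,\infty)$. The detected observations therefore have the same distribution in the two models.

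For $s\in\{0,d,\ldots,a\}$, let $\Delta_s=G_s^+-G_s^-$. We claim that, for $|u|\le1/2$,

$$\Delta_s(o+jh+hu)=t_j\Gamma_{o,s}(o+jh,u),\tag{D.2}$$

where
$$\Gamma_{o,s}(\xi,u)=\Phi\{\xi+hu-s+b_{o,s}(u)\}-\Phi(\xi+hu-s),$$
and that $\Delta_s=0$ elsewhere. To specify $b_{o,s}$, put $\vartheta_o(v)=v+c_0h^r\alpha_o\psi(v/h)$. This map sends $[-h/8,h/8]$ onto itself and is the identity outside it.

In (I), $G_s^\pm=\Phi(T_\pm-s)$. Thus $b_{o,s}=c_0h^r\psi$, which is bounded by $A=Cc_0h^r$.

In (II), $G_s^\pm=\Phi\circ m_\pm(T_\pm-s)$, and a shift by $s\le h/8$ does not carry a cell into a neighboring bump. Thus $b_{o,s}(u)=\vartheta_o^{-1}\{\vartheta_o(hu)-s\}-hu+s$. By the mean value theorem, it is bounded by $A=Cc_0ah^{r-1}$.

In (III), a shift by $s$ carries each cell onto a cell with the same index $j$. Thus $b_{o,s}(u)=\vartheta_{o-s}^{-1}\{\vartheta_o(hu)\}-hu$. Since $|\alpha_o-\alpha_{o-s}|\le Ca$, it is bounded by $A=Cc_0ah^r$.

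The cells on which $\Delta_s$ can be nonzero lie in $[2x_0,x_0/2]$. Their total length $\ell$ is at most $Ch$ in (I) and (II), and at most $Ch/d$ in (III).

### D.2. Divergence

Clearly $\|\Delta_s\|_2\le A\ell^{1/2}$. The derivatives of $\Gamma_{o,s}$ in $\xi$, of orders $0$ through $p$, are $O(A)$. For smooth $g$, apply (D.1) to $W(\xi)=g(\xi+hu)\Gamma_{o,s}(\xi,u)$, integrate over $u$ and sum over origins. By (D.2) and the Cauchy–Schwarz inequality,

$$\Big|\int g\Delta_s\Big|\le CA\ell^{1/2}h^p\|g\|_{H^p[2x_0,0]}.\tag{D.3}$$

This bounds the $H^{-p}$ norm of $\Delta_s$. Hölder's inequality on the Fourier side then gives $\|\Delta_s\|_{H^{1-\kappa}}\le CA\ell^{1/2}h^{\kappa-1}$.

Given $s$, the subdensities of $y+\kappa$ for censored subjects differ by $g_\kappa'*\Delta_s$. This difference has $L^2$ norm at most $CA\ell^{1/2}h^{\kappa-1}$ and vanishes below $2x_0$. On $[2x_0,1]$, both subdensities are at least $c$. At a point $t\ge1$, both are at least $cg_\kappa(t)$, while (D.3) bounds their difference by $CA\ell^{1/2}h^pg_\kappa(t)$.

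The chi-square divergence for one observation is therefore at most $CA^2\ell h^{2\kappa-2}$. Multiplied by $n$, this is at most

$$Cc_0^2\,nh^{q-1},\qquad Cc_0^2\,na^2h^{q-3},\qquad Cc_0^2\,naJh^{q-1}$$

in (I), (II) and (III), respectively.

In (I), take $h=h_1:=n^{-1/(q-1)}$. In (II), take $h=\min\{h_*,(na^2)^{-1/(q-3)}\}$. If this violates $8a\le h$, then $nh^{q-1}\le64$, so $h\le Ch_1$ and (I) suffices. In (III), take $h=2^{-p}\min\{a/J,(naJ)^{-1/(q-1)}\}$. If $a>|x_0|/8$, then again $h\le Ch_1$ and (I) suffices. For small $c_0$, the two-point bound gives each of the three terms in (2). ∎

## Web Appendix E. Proof of Theorem 4

### E.1. Upper Bound

The function $c_\omega(t)=\cos(\omega\sqrt{B-t})$ is entire. For real $v\le B$ and complex $u$, we have $|\operatorname{Im}\sqrt{B-v-u}|\le|u|^{1/2}$. Together with Cauchy's estimate, this gives

$$|c_\omega(v+u)|+|c_\omega'(v+u)|\le2\exp\{|\omega|(1+|u|)^{1/2}\}.\tag{E.1}$$

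The variable $\eta+\mathrm i\sigma\zeta$ is rotation invariant in the complex plane. By the mean value property, $E\,C_\omega(v+\eta;\sigma)=c_\omega(v)$. Young's inequality gives $|\omega|t^{1/2}\le\varepsilon t^2+C_\varepsilon|\omega|^{4/3}$. Hence (E.1) bounds the second moment of $C_\omega(v+\eta;\sigma)$ by $C\exp(C|\omega|^{4/3})$.

Section C.1 gives $\rho=O_p(n^{-1/3})$, and so $\hat\sigma-\sigma=O_p(n^{-1/3})$. By (E.1), replacing $\sigma$ with $\hat\sigma$ changes $C_\omega$ by at most $C|\hat\sigma-\sigma|\exp(C|\omega|^{4/3})$ in conditional $L^1$.

Let $\bar H_b$ be the mean of (3) computed with the true $\sigma$. Integrating over $|\omega|\le1/h$ gives
$$\|\hat H_b-\bar H_b\|+\|\hat H_b'-\bar H_b'\|=O_p\{n^{-1/3}h^{-1}\exp(Ch^{-4/3})\}=O_p(n^{-1/4}),$$
when $C_1$ is large.

On $x\le4$, put $W=\sqrt{B-m(x)}$, and define
$$A_b(t)=E[w_b(z)1(x\le4)\{1(W\ge t)+1(-W\ge t)\}].$$
Fourier inversion gives $\bar H_b(v)=(A_b*K_h)(\sqrt{B-v})$. The function $A_b$ is bounded by 2 and equals $H_b(B-t^2)$ for $t>\sqrt{B-m(4)}$. It therefore has $r$ bounded derivatives on a neighborhood of fixed width around $\{\sqrt{B-v}:v\in\mathcal V\}$. Since $K$ is a Schwartz function, $\|\bar H_b-H_b\|\le Ch^r$ and $\|\bar H_b'-H_b'\|\le Ch^{r-1}$.

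Here $d$ is bounded away from zero. Lemma 2 applies, with $\max_kB_k=O_p(h^r)$.

### E.2. Lower Bound

Take $F=\Phi$, $\sigma=1$ and $\gamma=a$. Put $t=(\log n)^{1/4}$. Choose $\lambda\in[C_2t^3,\,C_2t^3+\pi/\sqrt{|x_0|}]$ with $\lambda\sqrt{|x_0|}\in\pi/4+\pi\mathbb Z$, where $C_2\ge1$ is fixed below. Define

$$P(\theta)=\sin^{r+1}\theta\,\cos^r\theta,\qquad A(u)=c_0(u/\lambda)^re^{-u^2/t^2},\qquad b(u)=A(u)P(\lambda u).$$

The function $b$ is odd, and $P(\theta+\pi)=-P(\theta)$. Set $T_\pm(v)=v\pm b(\sqrt{-v})$ for $v\le0$, and $T_\pm(v)=v$ for $v>0$.

For $j\le r$, the $j$th derivative of $\xi^{r/2}P(\sqrt\xi)$ vanishes at zero and is $O\{(1+\xi)^{(r-j)/2}\}$ on $[0,\infty)$. Substituting $\xi=-\lambda^2v$ and using Leibniz's rule gives
$$|\partial_v^j\,b(\sqrt{-v})|\le Cc_0(t/\lambda)^{r-j}.$$
For small $c_0$, the curves $m_\pm=T_\pm^{-1}$ thus satisfy Condition 3. By the choice of $\lambda$, $|m_+(x_0)-m_-(x_0)|\ge c\lambda^{-r}$. The detected observations have the same distribution in both models.

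Fix $s\in[0,1]$ and put
$$\Gamma(u,\theta)=\Phi\{-u^2-s+A(u)P(\theta)\}-\Phi\{-u^2-s-A(u)P(\theta)\}.$$
Integrate by parts and substitute $v=-u^2$. Since $\Gamma(u,\lambda u)$ is odd, the subdensities of $y$ for censored subjects differ by

$$\int_0^\infty2u\,\Phi''(y+u^2)\Gamma(u,\lambda u)\,du=\int_{\mathbb R}u\,\Phi''(y+u^2)\Gamma(u,\lambda u)\,du.\tag{E.2}$$

Because $\Gamma(u,\theta+\pi)=-\Gamma(u,\theta)$, the Fourier series $\Gamma(u,\theta)=\sum_{k\ne0}\Gamma_k(u)e^{\mathrm ik\theta}$ has no constant term. Its coefficients are entire. On the real line they are $O(k^{-2}e^{-u^4/4})$, so (E.2) may be integrated term by term.

Consider the strip $|\operatorname{Im}u|\le t$, and write $\xi=\operatorname{Re}u$. For large $n$, $|A(u)|\le Cc_0(t/\lambda)^r\le1$ in this strip. The formula $|\Phi'(w)|=(2\pi)^{-1/2}\exp(-\operatorname{Re}w^2/2)$ then gives

$$|\Gamma_k(u)|\le C\exp(-\xi^4/4+C\xi^2t^2+Ct^4),\qquad \int|\Phi''(y+u^2)|\,dy\le C(1+|\xi|t)e^{2\xi^2t^2}.$$

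In the $k$th term, move the contour to $\operatorname{Im}u=t\operatorname{sign}(k)$. The $L^1(dy)$ norm of (E.2) is then at most
$$Ce^{C_3t^4}\sum_{k\ne0}e^{-|k|\lambda t},$$
where $C_3$ does not depend on $C_2$. With $C_2=C_3+2$, this is $O(n^{-2})$.

The total variation distance between the two distributions of the sample therefore tends to zero. The targets differ by at least $c\lambda^{-r}$, which is of order $(\log n)^{-3r/4}$. The two-point bound completes the proof. ∎

## References

[1] L.-W. Chen, J. P. Fine, E. Bair, et al. Semiparametric analysis of a generalized linear model with multiple covariates subject to detection limits. *Statistics in Medicine*, 41, 2022.

[2] P.-A. Chiappori, I. Komunjer, and D. Kristensen. Nonparametric identification and estimation of transformation models. *Journal of Econometrics*, 188:22–39, 2015.

[3] I. Dattner, M. Reiß, and M. Trabs. Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli*, 22:143–192, 2016.

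[4] A. Delaigle, P. Hall, and P. Qiu. Nonparametric methods for solving the Berkson errors-in-variables problem. *Journal of the Royal Statistical Society, Series B*, 68:201–220, 2006.

[5] X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83:1199–1210, 2015.

[6] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272, 1991.

[7] J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 64:103–137, 1996.

[8] C. Jiang, M. D. Hughes, and N. S. Hejazi. Evaluating causal indirect effects when mediators are left-censored by assay limit of quantification. arXiv:2605.20615, 2026.

[9] S. Kong and B. Nan. Semiparametric approach to regression with a covariate subject to a detection limit. *Biometrika*, 103:161–174, 2016.

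[10] D. Marín, J. V. Pereira, and L. Pirio. On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*. World Scientific, 2006.

[11] R. Rigobon and T. M. Stoker. Estimation with censored regressors: basic issues. *International Economic Review*, 48:1441–1467, 2007.

[12] S. M. Schennach. Regressions with Berkson errors in covariates: a nonparametric approach. *Annals of Statistics*, 41:1642–1668, 2013.

[13] A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83:1185–1197, 2015.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] S. Wu and Y. Cui. Learning the average dose-response function with a right-censored treatment. arXiv:2611.19204, 2026.

[16] J. Zhang, L. Shao, K. Yang, et al. Semiparametric regression models for explanatory variables with missing data due to detection limit. arXiv:2507.09468, 2025.
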